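\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{klemma}{Key Lemma}
\newtheorem*{observation}{Observation}

\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\wl}[1]{\mathsf{#1\text{-}WL}}
\newcommand{\ign}[1]{\mathsf{#1\text{-}IGN}}
\newcommand{\igns}[1]{\mathsf{#1\text{-}IGN}\text{s}}

\title{A short proof of the Weisfeiler-Leman bound\\ for invariant graph networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Geerts states that $k$th-order invariant graph networks ($\igns{k}$) distinguish no more graphs than the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$). The original proof, and a later one by Geerts and Reutter, translate the layers of the network into a formal language with $k$ variables and then appeal to a theorem relating that language to $\wl{k}$. We give a short proof directly from the definitions. A $k$-tuple of vertices cuts the set of all $k$-tuples into product cells, and an induction on dimension shows that the colour of the tuple determines the colours in these cells. We recover the theorem in full: for all $k\geq 2$, for directed coloured graphs, and with $k-1$ rounds of $\wl{k}$ per layer.
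\end{abstract}

\section{Introduction}\label{sec:introduction}
Graph neural networks are often compared by asking which pairs of graphs they can tell apart. For message-passing networks the answer is given by colour refinement \citep{xu,morris}, the lowest level of the Weisfeiler-Leman hierarchy. The higher levels, $\wl{k}$, colour $k$-tuples of vertices and gain in power as $k$ grows \citep{cfi}.\footnote{We use the oblivious version of the test, in which $\wl{2}$ has the power of colour refinement. \citet{gr} use the folklore version, whose levels are numbered one lower.}

The $k$th-order invariant graph networks ($\igns{k}$) of \citet{maron-ign} also operate on $k$-tuples, and they can simulate $\wl{k}$ \citep{maron-ppgn}. \citet{maron-open} asked whether they can do more. The reason for doubt is that a round of $\wl{k}$ changes one entry of a tuple $\bar v$ at a time, whereas a layer of a $\ign{k}$ sums over all tuples $\bar u$, with weights depending on the equalities among the $2k$ entries of $\bar v$ and $\bar u$. Nevertheless, the answer is no. This was proved by \citet{chen} for $k=2$ and by \citet{geerts} for every $k$.

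Geerts's proof goes through the characterisation of $\wl{k}$ by $k$-variable counting logic \citep{cfi}. To fit $2k$ entries into $k$ variables, it classifies the blocks of an equality pattern, relaxes the pattern, permutes it into a normal form, and then builds and verifies a counting formula. \citet[Appendix~E]{gr} give a second proof within a general framework. They write a layer as a tensor language expression with $2k$ indices, rewrite it with $k$ indices, and apply their theorem that such expressions are bounded by the Weisfeiler-Leman test. That theorem again rests on counting logic.

In this paper we avoid the translation altogether. We split the vertex set into the individual entries of $\bar v$ and the remainder, and consider the $k$-fold products of these parts, which we call cells. A cell of positive dimension is obtained from a cell of lower dimension by letting one coordinate range over all vertices, which is what a round of $\wl{k}$ does, and then deleting some other cells of lower dimension. Induction on this one step gives the theorem. No logic, tensor language or normal form for equality patterns is needed, and the proof uses no outside result.

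Several ingredients are not new. The induction over layers and the statement of the Key Lemma come from \citet{geerts}, who builds on \citet{chen}. Our Observation on rearranging a tuple is standard. For permutations it is Observation~2 of \citet{geerts}, and in general it is the consistency property of the graph-like partitions of \citet{dv}; we prove it by the familiar spare-pebble argument. Handling an inequality by subtracting the tuples that violate it also occurs in both earlier proofs, and underlies the passage between the orbit and diagram bases of equivariant layers \citep[see][]{godfrey}. Our contribution is the induction over cells. Because it subtracts in one coordinate at a time, the deleted sets are disjoint and are themselves cells, so neither an inclusion-exclusion expansion nor a change of basis is required.

\paragraph{Structure of the paper.}
Section~\ref{sec:background} contains the definitions, Section~\ref{sec:express} the theorem and its proof, and Section~\ref{sec:conclude} a closing remark on restricted layers.

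\section{Background}\label{sec:background}
Fix $k\geq 2$. We write $[n]:=\{1,\ldots,n\}$ and use $\ldbl\,\rdbl$ for multisets. Graphs are finite, directed and vertex-coloured, and may have loops. Two tuples $\bar a$ and $\bar b$ of equal length have the same \emph{equality pattern}, written $\bar a\sim\bar b$, if $a_i=a_j\Leftrightarrow b_i=b_j$ for all $i,j$. For tuples over $[n]$, this holds exactly when some permutation of $[n]$ maps one to the other.

\subsection{Weisfeiler-Leman}
Let $G$ be a graph with vertex set $[n]$. For $\bar v\in[n]^k$, let $\bar v[i/x]$ be the result of overwriting the $i$th entry of $\bar v$ with $x$. We call $\{\bar v[i/x]\mid x\in[n]\}$ the \emph{$i$-line} through $\bar v$. The round-$0$ colour $\chi_G^{(0)}(\bar v)$ lists the vertex colours of $v_1,\ldots,v_k$, the pairs $(i,j)$ with $v_i=v_j$, and the pairs $(i,j)$ for which $(v_i,v_j)$ is an edge. In each further round, a tuple records the colours on the $k$ lines through it:
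\begin{equation}\label{eq:wl}
\chi_G^{(t+1)}(\bar v):=\Bigl(\chi_G^{(t)}(\bar v),\ \bigl(\ldbl\chi_G^{(t)}(\bar v[i/x])\mid x\in[n]\rdbl\bigr)_{i\in[k]}\Bigr).
\end{equation}
We write $G\equiv_{\wl{k}}^t H$ if the $k$-tuples of $G$ and those of $H$ have the same multiset of round-$t$ colours, and $G\equiv_{\wl{k}}H$ if this holds for all $t$. Either condition forces the graphs to have equally many vertices, so from now on both have vertex set $[n]$. We abbreviate
\[
\bar v\approx_t\bar w\quad:\Longleftrightarrow\quad \chi_G^{(t)}(\bar v)=\chi_H^{(t)}(\bar w).
\]
A colour contains the colours of all earlier rounds. Hence $\bar v\approx_t\bar w$ and $G\equiv_{\wl{k}}^t H$ stay true when $t$ is decreased, and $\bar v\approx_t\bar w$ implies $\bar v\sim\bar w$.

\subsection{Invariant graph neural networks}
A tensor $\A\in\Rb^{n^k\times p}$ assigns a vector $\A_{\bar v}\in\Rb^p$ to each $\bar v\in[n]^k$. An \emph{equivariant layer} $L$ and an \emph{invariant layer} $I$ are maps of the form
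\begin{equation}\label{eq:layers}
L(\A)_{\bar v}=b(\bar v)+\sum_{\bar u\in[n]^k}W(\bar v,\bar u)\,\A_{\bar u},
\qquad
I(\A)=c+\sum_{\bar u\in[n]^k}U(\bar u)\,\A_{\bar u},
\end{equation}
where $c$ is a vector, and the vectors $b(\bar v)$ and matrices $W(\bar v,\bar u)$ and $U(\bar u)$ depend only on the equality patterns of $\bar v$, $(\bar v,\bar u)$ and $\bar u$, respectively. These are all the affine maps that are equivariant, respectively invariant, under permutations of $[n]$, since that symmetry says precisely that the coefficients are constant on orbits \citep{maron-ign}.

A $\ign{k}$ with $d$ equivariant layers $L^{(1)},\ldots,L^{(d)}$ is a map $F=M\circ I\circ F^{(d)}$, where $F^{(0)}$ is the identity and $F^{(m)}:=\sigma\circ L^{(m)}\circ F^{(m-1)}$. Here $\sigma$ is an activation function, applied entrywise, and $M$ is a multilayer perceptron. For our purposes both may be arbitrary functions. The input for a graph $G$ is the tensor $\A_G$ that one-hot encodes $\chi_G^{(0)}$. The same encoding is used for $H$, so $\bar v\approx_0\bar w$ implies $(\A_G)_{\bar v}=(\A_H)_{\bar w}$.

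\section{The expressive power of $\igns{k}$}\label{sec:express}
Any two graphs distinguished by $\wl{k}$ are distinguished by some $\ign{k}$ \citep{maron-ppgn}. We prove the converse, together with its bound on the number of rounds.

\begin{theorem}[\citealp{geerts}]\label{thm:main}
Let $F$ be a $\ign{k}$ with $d$ equivariant layers. If $G\equiv_{\wl{k}}^{d(k-1)}H$, then $F(\A_G)=F(\A_H)$. In particular, if $G\equiv_{\wl{k}}H$, then no $\ign{k}$ distinguishes $G$ and $H$.
\end{theorem}

The theorem follows from its counterpart for tuples.

\begin{lemma}\label{lem:tuples}
Let $0\leq m\leq d$ and $G\equiv_{\wl{k}}^{m(k-1)}H$. If $\bar v\approx_{m(k-1)}\bar w$, then $F^{(m)}(\A_G)_{\bar v}=F^{(m)}(\A_H)_{\bar w}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By assumption, there is a bijection $\beta$ of $[n]^k$ with $\bar u\approx_{d(k-1)}\beta(\bar u)$ for all $\bar u$. Then $U(\bar u)=U(\beta(\bar u))$ because $\bar u\sim\beta(\bar u)$, and $F^{(d)}(\A_G)_{\bar u}=F^{(d)}(\A_H)_{\beta(\bar u)}$ by Lemma~\ref{lem:tuples}. So $I$ adds up the same terms for both graphs, and $M$ receives the same input.
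\end{proof}

\subsection{Proof of Lemma~\ref{lem:tuples}}
An equivariant layer can be treated in the same way, once we have a bijection that also respects equalities with a given tuple. We construct one in Section~\ref{subsec:key}.

\begin{klemma}
If $G\equiv_{\wl{k}}^t H$ and $\bar v\approx_{t+k-1}\bar w$, then there is a bijection $\beta$ of $[n]^k$ such that $\bar u\approx_t\beta(\bar u)$ and $(\bar v,\bar u)\sim(\bar w,\beta(\bar u))$ for all $\bar u\in[n]^k$.
\end{klemma}

We prove Lemma~\ref{lem:tuples} by induction on $m$. The case $m=0$ holds by the choice of input. For $m\geq 1$, take $\beta$ from the Key Lemma with $t=(m-1)(k-1)$, and let $W$ and $b$ be the coefficients of $L^{(m)}$. For every $\bar u$,
\[
W(\bar v,\bar u)\,F^{(m-1)}(\A_G)_{\bar u}=W(\bar w,\beta(\bar u))\,F^{(m-1)}(\A_H)_{\beta(\bar u)},
\]
since the first factors agree by $(\bar v,\bar u)\sim(\bar w,\beta(\bar u))$ and the second factors by induction. Moreover, $b(\bar v)=b(\bar w)$ as $\bar v\sim\bar w$. Summing over $\bar u$, adding this bias and applying $\sigma$ gives $F^{(m)}(\A_G)_{\bar v}=F^{(m)}(\A_H)_{\bar w}$.\qed

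\subsection{Proof of the key lemma}\label{subsec:key}
We begin with the tuples all of whose entries occur in $\bar v$. For any map $f:[k]\to[k]$, let $\bar v^f:=(v_{f(1)},\ldots,v_{f(k)})$.

\begin{observation}
For all $t$, $\bar v$, $\bar w$ and $f$, if $\bar v\approx_t\bar w$ then $\bar v^f\approx_t\bar w^f$.
\end{observation}
\begin{proof}
We use induction on $t$; the case $t=0$ is immediate from the definition. Let $\bar v\approx_{t+1}\bar w$. By induction $\bar v^f\approx_t\bar w^f$, so it remains to match the round-$t$ colours on the $j$-lines through $\bar v^f$ and $\bar w^f$, for each $j$. Pick an $i\in[k]$ that is not among the $k-1$ values $f(l)$ with $l\neq j$, and let $g$ agree with $f$ except that $g(j):=i$. By~\eqref{eq:wl}, there is a permutation $\gamma$ of $[n]$ with $\bar v[i/x]\approx_t\bar w[i/\gamma(x)]$ for all $x$. By induction,
\[
\bar v^f[j/x]=(\bar v[i/x])^g\approx_t(\bar w[i/\gamma(x)])^g=\bar w^f[j/\gamma(x)].\qedhere
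\]
\end{proof}

\begin{proof}[Proof of the Key Lemma]
Put $T:=t+k-1$. Since $\bar v\sim\bar w$, we may rename the vertices of $H$ so that $\bar w=\bar v$; renaming preserves colours and equality patterns. Let $S:=\{v_1,\ldots,v_k\}$ and $R:=[n]\setminus S$. A \emph{cell} is a product of $k$ factors, each of which is either $R$ or a singleton $\{s\}$ with $s\in S$. Its \emph{dimension} is the number of factors $R$. Every $k$-tuple lies in exactly one cell.

Call a set $X\subseteq[n]^k$ \emph{$q$-balanced} if
\[
\ldbl\chi_G^{(q)}(\bar u)\mid\bar u\in X\rdbl=\ldbl\chi_H^{(q)}(\bar u)\mid\bar u\in X\rdbl.
\]
This property survives decreasing $q$, and it survives deleting a $q$-balanced subset. We show by induction on $r$ that
\begin{equation}\tag{$\dagger$}\label{eq:cells}
\text{every cell of dimension $r\leq k-1$ is $(T-r)$-balanced.}
\end{equation}
A cell of dimension $0$ consists of one tuple $\bar v^f$, so it is $T$-balanced by the Observation. Now let $X$ have dimension $r\geq 1$, and choose $j$ such that its $j$th factor is $R$. Replacing this factor by $\{s\}$, for $s\in S$, gives a cell $X_s$, which is $(T-r+1)$-balanced by induction. Replacing it by $[n]$ gives the set
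\[
Y=X\uplus\biguplus_{s\in S}X_s.
\]
This set is also the disjoint union of the $j$-lines through the tuples of $X_{v_1}$. By~\eqref{eq:wl}, the multiset of round-$(T-r)$ colours on $Y$ can therefore be read off from the multiset of round-$(T-r+1)$ colours on $X_{v_1}$. Hence $Y$ is $(T-r)$-balanced. Deleting the cells $X_s$ one by one shows that $X$ is too, which proves~\eqref{eq:cells}.

Thus every cell other than $R^k$ is $t$-balanced. So is $[n]^k$, because $G\equiv_{\wl{k}}^t H$, and deleting the other cells shows that $R^k$ is $t$-balanced as well. We can therefore choose a bijection $\beta$ that maps each cell to itself and satisfies $\bar u\approx_t\beta(\bar u)$ for all $\bar u$. The cell of $\bar u$ determines which equalities $u_j=v_i$ hold, and its colour determines which equalities $u_i=u_j$ hold. Hence $(\bar v,\bar u)\sim(\bar v,\beta(\bar u))$.
\end{proof}

\section{Conclusion}\label{sec:conclude}
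We have derived the bound on $\igns{k}$ from the update rule of $\wl{k}$ alone. The proof also accounts for the $k-1$ rounds per layer: each dimension of a cell costs one round, and the only cell of dimension $k$ comes for free as the complement of the others. The same count applies to layers with a restricted set of equality patterns, as proposed by \citet{geerts}. Suppose that $W(\bar v,\bar u)=0$ whenever more than $r$ positions of $\bar u$ hold vertices not occurring in $\bar v$. Then only cells of dimension at most $r$ contribute to the layer, and running the induction up to dimension $r$ with $T=t+r$ shows that $r$ rounds suffice for it.

\end{document}
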